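# The Zero-Noise Limit of Schrödinger Bridges on Trees and Networks, with Applications to Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based Schrödinger bridges are used as computable substitutes for Wasserstein barycenters. We determine their behaviour as the noise $\varepsilon$ vanishes, for the quadratic cost and for arbitrary leaf marginals with finite entropy and second moment. On every tree, the unobserved marginals converge in total variation and in entropy to the solution of the unregularized problem, and they solve that problem up to $o(\varepsilon)$. We also compute the optimal value up to $o(\varepsilon)$.

We then determine exactly how far the theory extends to networks with cycles. Let $\kappa$ be the largest number of leaves that can be joined to one cycle by disjoint paths. In dimension $d\ge2$, each of the following holds for all weights and all such marginals if and only if its condition is met:

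- the limit solves the Wasserstein propagation problem, with the same value ($\kappa\le2$);
- the marginals at all points of all edges converge in total variation ($\kappa\le3$);
- the limit is deterministic, with Gaussian fluctuations of size $\sqrt\varepsilon$ ($\kappa\le4$).

## 1 Introduction

A Wasserstein barycenter is the central marginal of a multi-marginal Optimal Transport (mOT) problem on a star (Gangbo and Święch, 1998; Agueh and Carlier, 2011). Other graphs lead to Wasserstein propagation (Solomon et al., 2014). On a tree, entropic regularization turns these problems into Schrödinger Bridge (SB) problems (Haasler et al., 2021). Noble et al. (2023) solve the latter in continuous space with diffusion models, through an algorithm called TreeDSB.

The output of this approach is an unusual barycenter. On a star with $K$ leaves, Noble et al. (2023) show that it minimizes a sum of entropic transport costs plus $(K-1)\varepsilon$ times its own entropy. The last term rewards concentration. It offsets the blur of the regularization, but it could also make the barycenter oscillate or collapse at small scales, and weak convergence would not detect this.

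**Motivations and contributions.** We ask whether the bridge recovers the *density* of the true barycenter as $\varepsilon\to0$, and whether the answer depends on the graph being a tree.

There are two obstacles. First, applying two-marginal asymptotics edge by edge leaves the entropy of each branching vertex with the sign for which semicontinuity is of no use. Second, existing multi-marginal expansions assume a smooth solution, and barycenters have no regularity theory that would supply one.

We overcome both, assuming only finite entropy and second moments. On trees we obtain strong convergence and an explicit expansion of the value (Theorem 5). On networks we obtain three thresholds (Theorems 1 and 2, Proposition 3), and we prove that each is sharp, already for Gaussian marginals (Theorem 4). The main tool is a quadratic growth estimate for the duality gap that follows from the topology of the network alone.

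**Notation.** We identify measures with their densities and write $\mathrm H(\rho)=-\int\rho\log\rho$, with $\mathrm H=-\infty$ for measures without a density. For $x\in(\mathbb R^d)^V$, $x_A$ collects the coordinates in $A\subset V$, and $x_{-v}$ those other than $v$. The marginals of a measure $\gamma$ are $\gamma_v$. Constants $C$ may change from line to line and never depend on $\varepsilon$.

## 2 Background and setting

**Multi-marginal transport on a network.** Let $G=(V,E)$ be a finite connected simple graph with weights $w_{vv'}>0$. Let $S$ be its set of leaves. We assume that $K=|S|\ge2$ and that the set $U=V\setminus S$ of *free* vertices is nonempty. Each leaf carries a probability measure $\mu_i$ on $\mathbb R^d$.

**A1.** *Each $\mu_i$ has finite second moment and finite entropy.*

With $c(x)=\sum_{\{v,v'\}\in E}w_{vv'}|x_v-x_{v'}|^2$, consider
$$\mathrm{OT}_\varepsilon=\min\Big\{\int c\,d\gamma-\varepsilon\mathrm H(\gamma):\ \gamma\in\mathscr P((\mathbb R^d)^V),\ \gamma_i=\mu_i\ \ \forall i\in S\Big\}.$$
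The minimum is over plans with finite second moment. For $\varepsilon=0$ the entropy term is omitted.

**Link with Schrödinger Bridge.** For $\varepsilon>0$ this is a relative entropy projection. Under A1 it has a unique solution $\gamma^\varepsilon$ (Csiszár, 1975). On a tree, $\gamma^\varepsilon$ is the measure that TreeDSB approximates.

In the dynamic version, each edge $e$ carries a Brownian bridge of duration $\varepsilon/(2w_e)$. A *point* $p$ of the network is a vertex or a position $t\in(0,1)$ along an edge. To observe the bridge at such a position, subdivide $e$ into edges of weights $w_e/t$ and $w_e/(1-t)$. This leaves the law of the old vertices unchanged and defines the marginal $\gamma_p^\varepsilon$. For $\varepsilon=0$ it amounts to linear interpolation.

**Wasserstein propagation.** This problem couples each edge separately:
$$\mathrm{WP}=\inf\{F(\nu):\nu_i=\mu_i\ \ \forall i\in S\},\qquad F(\nu)=\sum_{\{v,v'\}\in E}w_{vv'}W_2^2(\nu_v,\nu_{v'}).$$
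Always $\mathrm{WP}\le\mathrm{OT}_0$.

**Rings.** For $T\subset V$ and $k\ge3$, a *$k$-ring* is a family of disjoint connected vertex sets $B_1,\dots,B_k$, each meeting $T$, with an edge from $B_j$ to $B_{j+1}$ for every $j$ modulo $k$. Equivalently, some cycle is joined to $T$ by $k$ disjoint paths.

Let $\kappa(G,T)$ be the largest such $k$, or $2$ if there is no ring. Put $\kappa=\kappa(G,S)$. Subdividing edges does not change $\kappa$.

Trees have $\kappa=2$, and always $\kappa\le K$. As another example, join two centres to each of $K\ge4$ vertices, and attach one leaf to each of these $K$ vertices. This network has $\kappa=4$.

## 3 The zero-noise limit on networks

Put $n=d(|V|-1)$ and fix any leaf $r$.

**Theorem 1.** *Assume A1 and $\kappa\le4$.*

*(a) The unregularized problem has a unique solution $\gamma$. If $X\sim\gamma$, then $X$ is a function of $X_r$.*

*(b) There is a measurable field $M_r$ of positive definite $n\times n$ matrices, with $\log\det M_r\in L^1(\gamma)$, such that*
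$$\mathrm{OT}_\varepsilon=\mathrm{OT}_0-\frac{n\varepsilon}2\log(\pi\varepsilon)+\varepsilon\Big[\frac12\int\log\det M_r\,d\gamma-\mathrm H(\mu_r)\Big]+o(\varepsilon).$$

*(c) Let $\xi_r=0$ and, given $X$, let $\xi_{-r}\sim\mathrm N(0,\frac12M_r(X)^{-1})$. Then*
$$\|\gamma^\varepsilon-\mathrm{Law}(X+\sqrt\varepsilon\,\xi)\|_{\rm TV}\to0.$$

*(d) $\int c\,d\gamma^\varepsilon=\mathrm{OT}_0+n\varepsilon/2+o(\varepsilon)$.*

The matrix $M_r$ is half the Alexandrov Hessian of the duality gap in the variables $x_{-r}$.

Under Theorem 1, trajectories may still collide inside the network. One more excluded ring prevents this.

**Theorem 2.** *Assume A1 and $\kappa\le3$. Let $p$ be any point of the network other than a leaf. Then $X$ is a Lipschitz function of $X_p$, with a constant that does not depend on the $\mu_i$. The marginal $\gamma_p$ has finite entropy, and*
$$\|\gamma_p^\varepsilon-\gamma_p\|_{\rm TV}\to0,\qquad\mathrm H(\gamma^\varepsilon_p)\to\mathrm H(\gamma_p).$$

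**Proposition 3.** *Assume A1 and $\kappa=2$. Then $\mathrm{OT}_0=\mathrm{WP}=F((\gamma_v)_v)$.*

None of the three conditions can be relaxed.

**Theorem 4.** *Let $d\ge2$. In each case below, there are positive weights on $G$ and nondegenerate Gaussian marginals $\mu_i$ with the stated property.*

*(a) If $\kappa\ge3$: $\mathrm{WP}<\mathrm{OT}_0$.*

*(b) If $\kappa\ge4$: at some point $p$, $\gamma^\varepsilon_p$ converges weakly to a measure carried by a hyperplane. In particular, it has no limit in total variation.*

*(c) If $\kappa\ge5$: every weak limit point of $\gamma^\varepsilon$ is a Gaussian measure of rank greater than $d$. In particular, it is not a graph over any vertex.*

## 4 Application to trees and Wasserstein barycenters

On a tree, the determinant in Theorem 1 reduces to entropies.

**Theorem 5.** *Assume A1 and let $G$ be a tree. Then $(\gamma_v)_v$ is the unique solution of the Wasserstein propagation problem, the conclusions of Theorems 1 and 2 hold, and*
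$$\mathrm{OT}_\varepsilon=\mathrm{WP}-\frac{d\varepsilon}2\sum_{e\in E}\log\frac{\pi\varepsilon}{w_e}+\frac\varepsilon2\sum_{v\in V}(\deg v-2)\,\mathrm H(\gamma_v)+o(\varepsilon).$$
*Moreover, $F((\gamma_v^\varepsilon)_v)=\mathrm{WP}+o(\varepsilon)$.*

Thus the plan is suboptimal at order exactly $\varepsilon$, by Theorem 1(d), while its marginals are suboptimal by only $o(\varepsilon)$.

Now take a star with edge weights $w_i$, and let $\mu^\star_\varepsilon$ be the central marginal of $\gamma^\varepsilon$. This is the regularized barycenter of Noble et al. (2023).

**Corollary 6.** *Assume A1, and let $\mu^\star$ be the Wasserstein barycenter of the $\mu_i$ with weights $w_i$. Then $\mu_\varepsilon^\star\to\mu^\star$ in total variation, $\mathrm H(\mu^\star_\varepsilon)\to\mathrm H(\mu^\star)$, and*
$$\sum_iw_iW_2^2(\mu^\star_\varepsilon,\mu_i)=\sum_iw_iW_2^2(\mu^\star,\mu_i)+o(\varepsilon).$$

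## 5 Related work

**Small-noise asymptotics.** For two marginals, the entropy term in the expansion was identified by Adams et al. (2011), Duong et al. (2013) and Erbar et al. (2015). Pal (2024) treats more general costs under smoothness assumptions, by Gaussian approximation. Malamut and Sylvestre (2023) prove two-marginal versions of Theorem 1(d).

Carlier et al. (2023) derive rates from quadratic growth of the duality gap, an idea that we use. Nenna and Pegon (2023) extend it to several marginals, at order $\varepsilon\log\varepsilon$.

The closest expansion is that of Nenna et al. (2026, Section 5.2). It allows general multi-marginal costs on the torus. It assumes Lipschitz densities bounded above and below, and a $C^{2,1}$ duality gap that vanishes nondegenerately on a $d$-dimensional $C^{1,1}$ manifold. We treat quadratic network costs, assume nothing about the solution, and prove the required nondegeneracy.

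**Transport on graphs.** Kim and Pass (2014) give a general sufficient condition for deterministic solutions. For a cycle with *every* vertex constrained, Pass and Vargas-Jiménez (2021) found that solutions are deterministic up to length four and need not be from length five. This is the precedent for our last threshold. Pass and Vargas-Jiménez (2023) give further classes of fully constrained graphs.

Our coordinate exchanges are in the tradition of these works. Our counterexamples use the fact that a product of three positive definite matrices can have negative eigenvalues (see Ballantine, 1968). Lavenant (2023) studies the difference between joint and local couplings on continuous domains.

**Wasserstein barycenters.** Uniqueness and absolute continuity on stars go back to Agueh and Carlier (2011). Chizat (2023) studies doubly regularized barycenters, including their bias for smooth data. Howard et al. (2025) give another algorithm for tree-based bridges.

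## 6 Discussion

Under A1, the concentration term of the tree-based bridge does no harm in the limit. Strong convergence survives 3-rings and can fail as soon as there is a 4-ring.

**Limitations.** Our results concern exact bridges and do not cover errors from learning or time discretization. The remainders come without rates. Theorem 4 concerns suitably chosen weights, and particular weights on the same graph may behave better.

## Appendix organization

Appendix A contains the graph-theoretic lemmas. Appendices B and C prove the results of Sections 3 and 4.

## A Networks without long rings

We use Kron reduction (Dörfler and Bullo, 2013). For nonempty $W\subset V$, the cost $c$ is minimized over $x_{V\setminus W}$ exactly at the harmonic extension of $x_W$. The minimum has the form $\sum a_{vv'}|x_v-x_{v'}|^2$ with $a_{vv'}\ge0$. Here $a_{vv'}>0$ if and only if $v$ and $v'$ are joined by a path with no inner vertex in $W$. These pairs form the *reduced graph* on $W$, which is connected.

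**Lemma 7.** *Let $B$ be a 2-connected graph and $P$ a set of its vertices, called ports.*

*(i) If $|P|\ge3$, then $\kappa(B,P)\ge3$.*

*(ii) If $|P|\ge5$ and $\kappa(B,P)\le4$, there are distinct vertices $a,b$ such that every component of $B-\{a,b\}$ contains at most one port.*

*Proof.* We use induction on the number of non-ports.

Suppose first that all vertices are ports. Then (i) is clear. For (ii), take a longest cycle, which has length at most four. By 2-connectivity, every vertex off the cycle lies on a path that meets the cycle exactly at its two distinct ends. By maximality, the cycle has length four, the ends are opposite, and the path has length two.

Write the cycle as $a,y,b,y'$, with some outside vertex adjacent to $a$ and $b$. Another outside vertex adjacent to $y$ and $y'$ would create a 6-cycle. Hence all vertices other than $a,b$ are adjacent to both $a$ and $b$. There are at least three such vertices, so an edge between two of them would create a 5-cycle. This proves (ii) in this case.

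Now let $v$ be a non-port. It has a neighbour $v'$ that is not a cut vertex of $B-v$. Indeed, if $B-v$ has cut vertices, each of its end-blocks contains such a neighbour. Contracting $vv'$ to a vertex $z$ gives a 2-connected graph $B'$. Declare $z$ a port if $v'$ is one. Rings of $B'$ lift to $B$, which proves (i).

For (ii), take the pair $a,b$ for $B'$. If it avoids $z$, it works for $B$. Otherwise, say $a=z$. Every component of $B-\{v,v',b\}$ is adjacent to $b$ and to at least one of $v,v'$. Call a component *full* if it contains a port. Let $\alpha,\beta\in\{0,1\}$ indicate whether $v'$ and $b$ are ports. There are at least $5-\alpha-\beta$ full components.

If at most one full component is adjacent to $v$, the pair $v',b$ works. If at most $1-\alpha$ are adjacent to $v'$, the pair $v,b$ works. In the remaining case, Hall's theorem gives distinct full components $Q_1,Q_2$ adjacent to $v$, $Q_3$ adjacent to $v'$, and, if $\alpha=0$, $Q_4$ adjacent to $v'$. If $\beta=0$, a further full component $Q_5$ remains. Let undefined $Q_j$ be empty. Then
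$$Q_1,\quad\{v\}\cup Q_2,\quad\{v'\}\cup Q_4,\quad Q_3,\quad\{b\}\cup Q_5$$
is a 5-ring, a contradiction. ∎

**Lemma 8.** *Let $G$ be any connected graph, $T\ne\emptyset$, and $\kappa(G,T)\le k$ with $k\in\{2,4\}$. There is $W\supset T$ whose reduced graph has no cycle of length greater than $k$.*

*Proof.* If $|T|=1$, take $W=T$. Otherwise, repeatedly delete end-blocks with no vertex of $T$ apart from their cut vertex, keeping that vertex. This does not affect paths between the remaining vertices.

In each remaining block $B$, let the ports be its cut vertices and its vertices in $T$. They are joined to $T$ by disjoint paths that use no edge of $B$. Thus rings of $B$ extend to rings of $G$.

Let $W$ contain all ports, together with the pair $a,b$ of Lemma 7 for each block with at least five ports. All cut vertices lie in $W$, so each cycle of the reduced graph lies in one reduced block.

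If $k=2$, each block has at most two ports. If $k=4$, a reduced block either has at most four vertices or has all its edges incident to $a$ or $b$. In both cases the claim follows. ∎

**Lemma 9.** *Consider a connected graph with weights $a_{vv'}>0$ and no cycle of length at least five. Let $\psi_v:\mathbb R^d\to\mathbb R$ satisfy $\psi_v(h)=O(|h|^2)$ near $0$, and suppose that*
$$e(h)=\sum_v\psi_v(h_v)-2\sum_{\{v,v'\}}a_{vv'}\langle h_v,h_{v'}\rangle\ge0\quad\text{for all }h.$$
*If $e(h)=0$ and some $h_v=0$, then $h=0$.*

*Proof.* Take a counterexample $h$ with minimal support $D$. Some $v\notin D$ has a neighbour in $D$. Varying the coordinate $v$ gives
$$\sum_{v'}a_{vv'}h_{v'}=0.\tag{1}$$
For any partition of $D$ into nonempty sets $D_1,D_2$, minimality gives
$$0<e(h1_{D_1})+e(h1_{D_2})=2\sum_{u\in D_1,\,u'\in D_2}a_{uu'}\langle h_u,h_{u'}\rangle.$$
Hence the edges with $\langle h_u,h_{u'}\rangle>0$ form a connected graph on $D$.

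In that graph, take a minimal subtree containing the neighbours of $v$ in $D$. Its leaves are neighbours of $v$. It contains no path with three edges, since such a path would extend to a cycle through $v$ of length at least five.

The subtree is therefore a star, possibly a single vertex, with some centre $u$. Then $\langle h_u,h_{v'}\rangle>0$ for every neighbour $v'\in D$ of $v$. This contradicts (1). ∎

Write $p(i)$ for the neighbour of a leaf $i$. Call a free vertex $v$ *good* if $\kappa(G,S\cup\{v\})\le4$. We need two observations.

- If $\kappa\le4$, every $p(i)$ is good, because $i$ can be added to a ring set containing $p(i)$.
- If $\kappa\le3$, every free vertex $v$ is good, because a ring set containing $v$ can be merged with the next one.

## B Proofs of Section 3

In B.1–B.5 we assume A1 and $\kappa\le4$. Put $w_v=\sum_{v'}w_{vv'}$ and write $c(x)=\langle x,Lx\rangle$. Let $L_U$ be the principal submatrix of $L$ on $(\mathbb R^d)^U$, which is positive definite.

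### B.1 Growth of the duality gap

Let $\bar c(x_S)=\min_{x_U}c(x)$. Since $0\le\bar c\le C|x_S|^2$, duality (Kellerer, 1984) gives $\varphi_i\in L^1(\mu_i)$, with values in $[-\infty,\infty)$, such that $\sum_i\varphi_i(x_i)\le\bar c(x_S)$ everywhere and $\sum_i\int\varphi_i\,d\mu_i=\mathrm{OT}_0$.

Replace each $\varphi_i$ in turn by its $c$-transform. Then $\varphi_i=w_i(|\cdot|^2-2f_i)$, with $f_i$ proper, convex and lower semicontinuous. Define
$$\Delta(x)=c(x)-\sum_i\varphi_i(x_i)\in[0,\infty],\qquad\Gamma=\{\Delta=0\}.$$
An admissible plan is optimal exactly when it is carried by $\Gamma$.

We use two decompositions. With $\mathcal H$ the harmonic extension and $\bar\Delta=\bar c-\sum_i\varphi_i\ge0$,
$$\Delta(x)=\bar\Delta(x_S)+\langle x_U-\mathcal Hx_S,\,L_U(x_U-\mathcal Hx_S)\rangle.\tag{2}$$
With $\Delta_0=\inf_{x_S}\Delta\ge0$,
$$\Delta(x)=\Delta_0(x_U)+2\sum_{i\in S}w_i\big[f_i(x_i)+f_i^*(x_{p(i)})-\langle x_i,x_{p(i)}\rangle\big].\tag{3}$$
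Here $\Delta_0(y)=\langle y,L_Uy\rangle-2\sum_iw_if_i^*(y_{p(i)})$. In particular, each $f_i^*$ is finite.

**Lemma 10.** *Let $v$ be good. There is $C$, depending only on $(G,w,v,d)$, such that*
$$|x-x'|^2\le C\big(|x_v-x'_v|^2+\Delta(x)+\Delta(x')\big)\quad\text{for all }x,x'.\tag{4}$$
*Consequently,*
$$\sup_{x_v}\int e^{-\Delta(x)/\varepsilon}\,dx_{-v}\le C\varepsilon^{n/2}.\tag{5}$$

*Proof.* We first prove (4) on $(\mathbb R^d)^U$, with $\Delta_0$ in place of $\Delta$. Suppose it fails. Then there are $y^k,y'^k$, and potentials that may depend on $k$, such that $t_k=|y'^k-y^k|>0$ and
$$|y'^k_v-y_v^k|^2+\Delta_0(y^k)+\Delta_0(y'^k)=o(t_k^2).$$
Write
$$e_k(h):=t_k^{-2}\Delta_0(y^k+t_kh)=e_k(0)+\sum_{u\in U}\psi_u^k(h_u)-2\sum_{\{u,u'\}\subset U}w_{uu'}\langle h_u,h_{u'}\rangle,$$
with $\psi_u^k(0)=0$. The function $\psi_u^k-w_u|\cdot|^2$ is concave, and it is affine unless $u\in P:=\{p(i):i\in S\}$. If $b$ is a supergradient of it at $0$, then
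$$-e_k(0)\le\psi_u^k(h)\le\langle b,h\rangle+w_u|h|^2.$$
Thus $|b|^2\le4w_ue_k(0)\to0$.

By concavity, along a subsequence each $\psi_u^k$ converges locally uniformly to some $\psi_u$ with $0\le\psi_u\le w_u|\cdot|^2$. For $u\notin P$, $\psi_u=w_u|\cdot|^2$. The limit $e$ of $e_k$ is nonnegative and vanishes at a unit vector $h$ with $h_v=0$.

The function $e$ is the cost of the connected network $G[U]$ plus functions of the individual coordinates in $P$. Since $v$ is good, $\kappa(G[U],P\cup\{v\})\le4$. Take $W\supset P\cup\{v\}$ from Lemma 8 and minimize $e$ over the other coordinates. Lemma 9 applies to the result and gives $h_W=0$. Since $h$ is the harmonic extension of $h_W$, we get $h=0$, a contradiction.

It remains to control the leaves. We may assume that $\Delta(x)$ and $\Delta(x')$ are finite. For $u\in U$, $\Delta$ is a nonnegative quadratic function of $x_u$, so $|\nabla_uc|^2\le4w_u\Delta$.

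Put $h=x'-x$. Exchange coordinate $i\in S$ between $x$ and $x'$ to obtain $\tilde x$ and $\tilde x'$. Then
$$\Delta(\tilde x)+\Delta(\tilde x')=\Delta(x)+\Delta(x')+2w_i\langle h_i,h_{p(i)}\rangle,\qquad\nabla_{p(i)}c(\tilde x)-\nabla_{p(i)}c(x)=-2w_ih_i.$$
Hence $|h_i|^2\le C(\Delta(x)+\Delta(x')+|h_i||h_{p(i)}|)$, and (4) follows.

For (5), choose $x'$ minimizing $\Delta$ up to $\varepsilon$ on a fibre $\{x_v=\text{const}\}$. On that fibre, (4) gives $|x-x'|^2\le C(2\Delta(x)+\varepsilon)$. Integration proves (5). ∎

### B.2 The optimal plan

Let $\Gamma'\subset\Gamma$ be a Borel set, carrying every optimal plan, on which each $f_i$ has a second-order Taylor expansion at $x_i$. Such a set exists by Alexandrov's theorem, since the $\mu_i$ have densities.

On $\Gamma'$, (3) gives $x_{p(i)}=\nabla f_i(x_i)$. By (4), $\Gamma$ is a Lipschitz graph over each good vertex. Thus $x\mapsto x_v$ is injective on $\Gamma'$ whenever $v$ is a leaf or is good. This proves Theorem 1(a).

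For good $v$, the measure $\gamma_v$ has a density. Indeed, $X_r$ is a Lipschitz function of $X_v$, and Lipschitz maps of $\mathbb R^d$ preserve null sets.

Put $o=p(r)$ and $\nu=\gamma_o$, and let $\Gamma_o$ be the projection of $\Gamma$ at $o$. Write $\Gamma=\Phi(\Gamma_o)$, with $\Phi$ Lipschitz on $\mathbb R^d$ and $\Phi_o=\mathrm{id}$. Let $J=D\Phi$. For $v$ a leaf or good, injectivity and the area formula give
$$\nu(z)=\gamma_v(\Phi_v(z))\,|\det J_v(z)|\qquad\nu\text{-a.e.}$$
In particular, $J_v$ is invertible $\nu$-a.e.

Taking $v=r$ gives $\mathrm H(\nu)\ge\mathrm H(\mu_r)-C$. The same argument applies with any good vertex in place of $o$. Second moments are finite, so all these entropies are finite, and
$$\int\log|\det J_v|\,d\nu=\mathrm H(\gamma_v)-\mathrm H(\nu).\tag{6}$$

At $\nu$-almost every $z$,
$$\Delta(\Phi(z)+h)=\langle h,Mh\rangle+o(|h|^2),$$
where $M\succeq0$ has the same off-diagonal blocks as $L$. Almost every such $z$ is a density point of $\Gamma_o$, on which $\Delta\circ\Phi=0$. Hence $MJ=0$.

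By (4), $M$ is positive definite on $\{h_o=0\}$, so $\ker M=\operatorname{range}J$. Since $J_r$ is invertible, the restriction $M_r$ of $M$ to $\{h_r=0\}$ is positive definite.

Theorem 1(b) asserts that $\Lambda_\varepsilon\to\Lambda_0\in\mathbb R$, where
$$\Lambda_\varepsilon=\frac{\mathrm{OT}_\varepsilon-\mathrm{OT}_0}\varepsilon+\frac n2\log\varepsilon,\qquad\Lambda_0=\frac12\int\log\det(M_r/\pi)\,d\gamma-\mathrm H(\mu_r).$$
We argue along an arbitrary sequence $\varepsilon\to0$ in $(0,1]$.

### B.3 Lower bound

Define a normalizing function and a probability density by
$$z_\varepsilon(x_r)=\varepsilon^{-n/2}\int e^{-\Delta(x)/\varepsilon-|x_S|^2}dx_{-r},\qquad q_\varepsilon(x)=\frac{\mu_r(x_r)}{z_\varepsilon(x_r)}\,\varepsilon^{-n/2}e^{-\Delta(x)/\varepsilon-|x_S|^2}.$$
By (2),
$$\Delta/\varepsilon+|x_S|^2\ge\Delta/(2\varepsilon)+|x|^2/C.\tag{7}$$
Together with (5) at $v=o$, this gives $\int z_\varepsilon\le C$. So $g_\varepsilon=\log(z_\varepsilon/\mu_r)$ satisfies $\int e^{g_\varepsilon}d\mu_r\le C$. Hence its positive part is uniformly integrable under $\mu_r$.

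Fix a $\gamma$-typical point $x^0$. Suppose that $x^k_r=x_r^0$ and $\Delta(x^k)\to0$. By (3), $x_o^k$ is a minimizing sequence of the finite convex function $f_r^*-\langle x^0_r,\cdot\rangle$, whose only minimizer is $x_o^0$. Thus $x^k_o\to x^0_o$, and (4) gives $x^k\to x^0$.

On the fibre $\{x_r=x_r^0\}$, $\Delta$ is therefore bounded away from zero outside any neighbourhood of $x^0$. That region contributes $o(1)$ to $z_\varepsilon$, by (7). Inside a small neighbourhood, the Taylor expansion gives a Gaussian dominating function. Hence, as functions of $h\in\{h_r=0\}$,
$$e^{-\Delta(x^0+\sqrt\varepsilon h)/\varepsilon-|x^0_S+\sqrt\varepsilon h_S|^2}\longrightarrow e^{-\langle h,M_rh\rangle-|x_S^0|^2}\quad\text{in }L^1(dh).$$
It follows that
$$\|q_\varepsilon-\mathrm{Law}(X+\sqrt\varepsilon\xi)\|_{\rm TV}\to0,\tag{8}$$
and that, $\mu_r$-a.e.,
$$g_\varepsilon\to g_0:=-\tfrac12\log\det(M_r/\pi)-|x^0_S|^2-\log\mu_r.$$

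Now set
$$\ell_\varepsilon:=\log\gamma^\varepsilon+\frac\Delta\varepsilon+\frac n2\log\varepsilon=\log\frac{\gamma^\varepsilon}{q_\varepsilon}-g_\varepsilon(x_r)-|x_S|^2.\tag{9}$$
Integration against $\gamma^\varepsilon$ gives
$$\Lambda_\varepsilon=\mathrm{KL}(\gamma^\varepsilon|q_\varepsilon)-\int g_\varepsilon\,d\mu_r-\sum_i\int|x|^2d\mu_i.\tag{10}$$
By uniform integrability and Fatou's lemma, $g_0^+$ is integrable and $\limsup\int g_\varepsilon\,d\mu_r\le\int g_0\,d\mu_r$. Thus the negative part of $\log\det M_r$ is integrable, and $\liminf\Lambda_\varepsilon\ge\Lambda_0$.

### B.4 Upper bound

The law of $X+\sqrt\varepsilon\xi$ has only approximately the right marginals. A global correction could cost far more than $\varepsilon$, so we correct the marginals inside random windows of width comparable to $\sqrt\varepsilon$.

**Step 1: change of variables.** For $z_S\in(\mathbb R^d)^S$, put $\tilde\Delta(z_S)=\bar\Delta((\Phi_i(z_i))_i)$. If all $z_i\in\Gamma_o$, then
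$$\tilde\Delta(z_S)\le C\sum_{i,j}|z_i-z_j|^2.\tag{11}$$
To see this, identify $S$ with $\mathbb Z/K\mathbb Z$. Let $x^j=\Phi_S(z_j)$ and $y_i^k=x_i^{i+k}$. Since $\bar\Delta(x^j)=0$ and the potentials cancel,
$$\tilde\Delta(z_S)\le\sum_k\bar\Delta(y^k)=\sum_k\bar c(y^k)-\sum_j\bar c(x^j).$$
Affine functions also cancel on the right, so $\bar c$ may be replaced by $\bar c(\cdot-x^0)$. Since $\Phi$ is Lipschitz, (11) follows.

For $\nu$-almost every $z$, $\tilde\Delta$ has a second-order expansion at $(z,\dots,z)$, with quadratic form
$$Q_z(\theta)=\min\{\langle h,Mh\rangle:h_i=J_i(z)\theta_i\ \ \forall i\in S\}.$$
This form is unchanged when the same vector is added to all $\theta_i$. By (11) at density points of $\Gamma_o$, it is bounded uniformly in $z$. Set $Q_z=0$ at all other $z$.

Let $Q_z^\circ$ be its matrix on $\{\theta_r=0\}$, a space of dimension $m=d(K-1)$. The Schur complement formula gives
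$$\det M_r=\det L_U\cdot\det Q^\circ\cdot\prod_{i\in S\setminus\{r\}}(\det J_i)^{-2}.$$
By (6), the positive part of $\log\det M_r$ is therefore integrable, and
$$\Lambda_0=b+(K-1)\mathrm H(\nu)+\frac12\int\log\det(Q^\circ/\pi)\,d\nu,\qquad b:=\frac12\log\det(L_U/\pi)-\sum_i\mathrm H(\mu_i).\tag{12}$$

Write $\mathrm{TC}$ for the relative entropy of a joint law with respect to the product of its marginals. It does not increase when Markov kernels are applied independently to the coordinates.

Let $Z_S$ be any random vector with all $Z_i\sim\nu$. Set $x_i=\Phi_i(Z_i)$ and draw $x_U\sim\mathrm N(\mathcal Hx_S,\frac\varepsilon2L_U^{-1})$. This plan is admissible, so (2) gives
$$\Lambda_\varepsilon\le b+\varepsilon^{-1}\mathbb E\tilde\Delta(Z_S)+\mathrm{TC}(Z_S)+\frac m2\log\varepsilon.\tag{13}$$

**Step 2: the coupling.** Fix $\delta>0$ and $R\ge1$. Put $\lambda=\mathrm N(0,R^2I_d)$ and $\Sigma(y)=\frac12(Q_y^\circ+\delta I)^{-1}$.

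Take independent $Z\sim\nu$ and $\zeta\sim\lambda$, and let $Y=Z-\sqrt\varepsilon\zeta$. Let $\lambda_y$ be the law of $\zeta$ given $Y=y$. The joint density $\nu(y+\sqrt\varepsilon\zeta)\lambda(\zeta)$ converges in $L^1$ to $\nu(y)\lambda(\zeta)$. Hence
$$\|\mathrm{Law}(Y)-\nu\|_{\rm TV}\to0,\qquad\mathbb E\|\lambda_Y-\lambda\|_{\rm TV}\to0.\tag{14}$$

Given $Y=y$, draw fresh independent variables $\omega\sim\lambda$ and $\theta\sim\mathrm N(0,\Sigma(y))$, with $\theta_r=0$ and $\Sigma_{rr}=0$. Put
$$\zeta_i=(I+R^{-2}\Sigma_{ii}(y))^{-1/2}(\omega+\theta_i),$$
so that each $\zeta_i$ has law $\lambda$. Apply to each $\zeta_i$, independently, the kernel of the maximal coupling from $\lambda$ to $\lambda_y$. Call the result $\zeta_i'$, and let $Z_i=Y+\sqrt\varepsilon\zeta'_i$.

Each pair $(Y,Z_i)$ has the law of $(Y,Z)$. Thus $Z_i\sim\nu$ exactly, and $\zeta_i'\sim\lambda$. By (14), $\mathbb P(\zeta'_S\ne\zeta_S)\to0$.

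**Step 3: entropy.** The chain rule gives
$$\mathrm{TC}(Z_S)+I(Y;Z_S)=\mathrm{TC}(Z_S|Y)+\sum_iI(Y;Z_i).$$
Since $I(Y;Z_S)\ge I(Y;Z_r)$, we obtain
$$\mathrm{TC}(Z_S)\le\mathrm{TC}(Z_S|Y)+(K-1)\big[\mathrm H(Y)-\mathrm H(\lambda)-\tfrac d2\log\varepsilon\big].$$
Given $Y=y$, data processing bounds the first term by
$$\mathrm{TC}((\omega+\theta_i)_i)=\sum_{i\ne r}\mathrm H(\omega+\theta_i)-\mathrm H(\theta_{-r})\le(K-1)\mathrm H(\lambda)+\frac{C_\delta}{R^2}-\frac12\log\det(2\pi e\Sigma(y)).$$
Entropy is upper semicontinuous under weak convergence with bounded second moments, so $\limsup\mathrm H(Y)\le\mathrm H(\nu)$. The function $\log\det\Sigma$ is bounded. With (14), this gives
$$\limsup\Big[\mathrm{TC}(Z_S)+\frac m2\log\varepsilon\Big]\le(K-1)\mathrm H(\nu)-\frac m2+\frac12\int\log\det\frac{Q^\circ+\delta I}\pi\,d\nu+\frac{C_\delta}{R^2}.\tag{15}$$

**Step 4: energy.** The variables $\tilde\Delta(Z_S)/\varepsilon$ are uniformly integrable, by (11) and because $\zeta'_i\sim\lambda$. Taylor expansion at $Z_r\sim\nu$ shows that $\tilde\Delta(Z_S)/\varepsilon-Q_{Z_r}(\zeta_S')\to0$ in probability. By Lusin's theorem and (14), $Q_{Z_r}-Q_Y\to0$ in probability. Therefore
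$$\varepsilon^{-1}\mathbb E\tilde\Delta(Z_S)=\mathbb EQ_Y(\zeta_S)+o(1).$$
Moreover, $\|\zeta_i-\omega-\theta_i\|_{L^2}\le C_\delta/R$, and $Q_Y$ ignores the common shift $\omega$. Thus
$$\mathbb EQ_Y(\zeta_S)\le\mathbb E\operatorname{tr}(Q_Y^\circ\Sigma(Y))+\frac{C_\delta}R\le\frac m2+\frac{C_\delta}R.$$

Insert this bound and (15) into (13). Let $R\to\infty$, and then $\delta\to0$ by monotone convergence. By (12), $\limsup\Lambda_\varepsilon\le\Lambda_0$. This proves Theorem 1(b).

### B.5 End of the proofs of Theorems 1 and 2

Since $\Lambda_\varepsilon\to\Lambda_0$, identity (10) forces
$$\mathrm{KL}(\gamma^\varepsilon|q_\varepsilon)\to0,\qquad\int g_\varepsilon\,d\mu_r\to\int g_0\,d\mu_r.\tag{16}$$
Pinsker's inequality and (8) give Theorem 1(c).

For (d), use $\gamma^\varepsilon$ as a competitor at noise $t\varepsilon$. This gives $\mathrm{OT}_{t\varepsilon}\le t\,\mathrm{OT}_\varepsilon+(1-t)\int c\,d\gamma^\varepsilon$. By (b),
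$$(1-t)\Big(\int c\,d\gamma^\varepsilon-\mathrm{OT}_0\Big)\ge-\frac{n\varepsilon}2\,t\log t+o(\varepsilon).$$
Let $\varepsilon\to0$, and then let $t\to1$ from each side. Theorem 1 is proved. ∎

For Theorem 2, subdivide an edge if necessary so that $p$ is a vertex. It is good, so Lemma 10 and B.2 give the Lipschitz property and the finiteness of $\mathrm H(\gamma_p)$.

*Total variation.* By Theorem 1(c), it suffices to consider $X_p+\sqrt\varepsilon\xi_p$. Given $X_p=y$, its law is $\mathrm N(y,\varepsilon A(y))$ for a measurable positive definite field $A$.

Approximate $A$ pointwise by positive definite fields with finitely many values. The resulting total variation error tends to zero uniformly in $\varepsilon$, because the distance between $\mathrm N(y,\varepsilon A)$ and $\mathrm N(y,\varepsilon A')$ does not depend on $\varepsilon$.

For a field equal to $A_j$ on sets $D_j$, the law is $\sum_j(\gamma_p1_{D_j})*\mathrm N(0,\varepsilon A_j)$. This converges to $\gamma_p$ in $L^1$.

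*Entropy.* By (16) and Scheffé's lemma applied to $g_\varepsilon^-$, we have $g_\varepsilon\to g_0$ in $L^1(\mu_r)$. Also,
$$\int|\log(\gamma^\varepsilon/q_\varepsilon)|\,d\gamma^\varepsilon\le\mathrm{KL}(\gamma^\varepsilon|q_\varepsilon)+\|\gamma^\varepsilon-q_\varepsilon\|_{L^1}\to0.$$
So, by (9), the variables $\ell_\varepsilon$ are uniformly integrable under $\gamma^\varepsilon$. By (5),
$$\int e^{\log\gamma_p^\varepsilon(x_p)-\ell_\varepsilon}\,d\gamma^\varepsilon\le\varepsilon^{-n/2}\int\gamma_p^\varepsilon(x_p)\,e^{-\Delta/\varepsilon}\,dx\le C.$$
Hence $\log^+\gamma_p^\varepsilon$ is uniformly integrable under $\gamma^\varepsilon_p$. Together with $L^1$ convergence, this gives $\int\gamma_p^\varepsilon\log^+\gamma_p^\varepsilon\to\int\gamma_p\log^+\gamma_p$.

The negative parts converge on bounded sets by bounded convergence. Their tails are uniformly small, because $s\log^-s\le s|y|+e^{-|y|}$ and second moments are bounded. ∎

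### B.6 Proof of Proposition 3

Lemma 8 gives $W\supset S$ whose reduced graph is a tree, with weights $a_{vv'}$. Each component of $G-W$ is adjacent to at most two vertices of $W$. Hence the $a_{vv'}$ are the effective conductances of edge-disjoint subnetworks.

Let $(\nu_u)_u$ be admissible, with $F(\nu)<\infty$. In the subnetwork of $\{v,v'\}$, apply the Dirichlet principle to the function $u\mapsto W_2(\nu_v,\nu_u)$. The triangle inequality then gives
$$F(\nu)\ge\sum a_{vv'}W_2^2(\nu_v,\nu_{v'}).$$
Glue optimal couplings along the reduced tree and extend harmonically. The resulting plan has cost equal to the right-hand side. Thus $\mathrm{OT}_0\le\mathrm{WP}\le F((\gamma_v)_v)\le\mathrm{OT}_0$. ∎

### B.7 Proof of Theorem 4

**Gaussian bridges.** Suppose that $\Delta=c-\sum_{i\in S}\varphi_i(x_i)$ is nonnegative, with each $\varphi_i$ a quadratic form. Suppose also that its kernel $N$ projects onto $\mathbb R^d$ at every leaf.

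Take a centred Gaussian measure with support $N$ and covariance $\Sigma_*$, and let the $\mu_i$ be its leaf marginals. This measure is optimal, and every optimal plan is carried by $N$.

Gaussian measures maximize entropy at fixed covariance, so $\gamma^\varepsilon=\mathrm N(0,\Sigma_\varepsilon)$. The first-order condition for $\Sigma_\varepsilon$, in the direction $\Sigma_*-\Sigma_\varepsilon$, gives
$$0\le\operatorname{tr}L(\Sigma_\varepsilon-\Sigma_*)=\frac\varepsilon2\big(d|V|-\operatorname{tr}\Sigma_\varepsilon^{-1}\Sigma_*\big).$$
So $\Sigma_\varepsilon$ is bounded, its limit points are optimal, and $\Sigma_*\preceq d|V|\,\Sigma_\varepsilon$. Every limit point of $\gamma^\varepsilon$ is therefore Gaussian with support exactly $N$. If $\dim N=d$, the optimal plan is unique and $\gamma^\varepsilon$ converges to it.

**Three matrices.** Take unit vectors $u_1,u_2,u_3$ with pairwise inner products $-1/2$, and put $P_j=u_ju_j^\top+\delta I$. At $\delta=0$, the matrix $P_2P_1$ is not symmetric, and $P=P_3P_2P_1$ has the simple eigenvalue $-1/8$. Fix $\delta>0$ so small that $P_2P_1$ is not symmetric and $P$ has a simple negative eigenvalue.

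**The weights.** Let $k=3,4,5$ in cases (a), (b), (c) respectively, and let $l=\min(k,4)$. By merging consecutive sets, obtain a $k$-ring. Enlarge its sets to a partition of $V$ into connected sets. Choose leaves $s_j\in B_j$ and edges $e_j$ from $B_j$ to $B_{j+1}$. For small $\eta>0$, assign:

- weight $1/\eta$ to edges inside a set $B_j$;
- weight $1$ to $e_1,\dots,e_{l-1}$;
- if $k=5$, weights $t\eta$ to $e_4$ and $(1-t)\eta$ to $e_5$, where $t\in(0,1)$;
- weight $\eta^2$ to all other edges.

Extend values $y_1,\dots,y_l$ at $s_1,\dots,s_l$ harmonically. Comparison with a function that is constant on each $B_j$ shows that the extension varies by $O(\sqrt\eta)$ on each $B_j$. It also shows that the reduced cost tends to $\sum_{j<l}|y_{j+1}-y_j|^2$. If $k=5$, the total flux out of $B_5$ vanishes, so the values on $B_5$ tend to $(1-t)y_1+ty_4$. These limits are uniform in $t$.

**The potentials.** Choose quadratic forms $\varphi_{s_j}$, $j\le l$, such that
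$$\sum_{j<l}|y_{j+1}-y_j|^2-\sum_{j\le l}\varphi_{s_j}(y_j)=\sum_{j<l}\big|P_j^{-1/2}(y_{j+1}-P_jy_j)\big|^2.$$
This is possible because the cross terms agree. Set all other potentials to zero.

For small $\eta$, the form $\Delta$ is positive definite on $\{x_{s_1}=0\}$. Add $\min_{x_{-s_1}}\Delta$ to $\varphi_{s_1}$. Now $\Delta\ge0$, and its kernel is $N=\{(J_vy)_v:y\in\mathbb R^d\}$ with $J_{s_1}=I$. As $\eta\to0$,
$$J_v\to P_{j-1}\cdots P_1\quad(v\in B_j,\ j\le l),\qquad J_v\to(1-t)I+tP\quad(v\in B_5).$$

**(a)** For small $\eta$, all $J_v$ are invertible. Across $e_3$, the optimal plan is given by a linear map close to $P_2P_1$, which is not symmetric. By Brenier's theorem, this edge coupling is not optimal for its marginals. So $\mathrm{WP}\le F((\gamma_v)_v)<\mathrm{OT}_0$.

**(b)** Again all $J_v$ are invertible. Write $e_4=\{v,v'\}$ with $v\in B_1$. For small $\eta$, the matrix $J_{v'}J_v^{-1}$ is close to $P$ and has a negative eigenvalue. Hence $(1-s)J_v+sJ_{v'}$ is singular for some $s\in(0,1)$. At that point of $e_4$, the limiting marginal is carried by a hyperplane.

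**(c)** The polynomial $\det((1-t)I+tP)$ changes sign in $(0,1)$. For small $\eta$, continuity therefore gives $t$ such that $J_{s_5}$ is singular.

Whenever $N$ fails to project onto $\mathbb R^d$ at a leaf $i$, choose a unit vector $b$ orthogonal to the projection. The form $\langle b,x_i\rangle^2$ vanishes on $N$. Subtract from $\Delta$ its largest multiple that preserves nonnegativity. This changes only $\varphi_i$ and strictly enlarges the kernel.

The procedure runs at least once and terminates. At the end, $\dim N>d$ and $N$ projects onto $\mathbb R^d$ at every leaf. The paragraph on Gaussian bridges now gives (c). ∎

## C Proofs of Section 4

Let $G$ be a tree, so that $\kappa=2$ and every free vertex is good. Any minimizer of $F$ glues to an optimal plan. By Theorem 1(a) and Proposition 3, $(\gamma_v)_v$ is the unique minimizer.

**The expansion.** Root the tree at $r$, and let $v^-$ be the parent of $v\neq r$. Perform block Gaussian elimination on $M_r$, from the leaves towards the root, and let $D_v$ be the pivot at $v$. The relation $MJ=0$ becomes $D_vJ_v=w_{vv^-}J_{v^-}$. Therefore
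$$\det M_r=\prod_{v\ne r}w_{vv^-}^d\,\frac{|\det J_{v^-}|}{|\det J_v|}.$$
By (6),
$$\frac12\int\log\det M_r\,d\gamma-\mathrm H(\mu_r)=\frac d2\sum_e\log w_e+\frac12\sum_{v\ne r}\big[\mathrm H(\gamma_{v^-})-\mathrm H(\gamma_v)\big]-\mathrm H(\mu_r).$$
The coefficient of each $\mathrm H(\gamma_v)$ on the right is $(\deg v-2)/2$. Theorem 1(b) now gives the expansion.

**Suboptimality of the marginals.** We use the following known two-marginal inequality (Duong et al., 2013; Erbar et al., 2015). If $\sigma$ couples measures $\alpha,\beta$ with finite entropy and second moment, then for all $w,\varepsilon>0$,
$$w\int|x-y|^2d\sigma-\varepsilon\mathrm H(\sigma)\ge wW_2^2(\alpha,\beta)-\frac\varepsilon2\big[\mathrm H(\alpha)+\mathrm H(\beta)\big]-\frac{d\varepsilon}2\log\frac{\pi\varepsilon}w.$$
On a tree, the chain rule gives
$$\mathrm H(\gamma^\varepsilon)\le\sum_e\mathrm H(\gamma_e^\varepsilon)-\sum_v(\deg v-1)\mathrm H(\gamma_v^\varepsilon).$$
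Summing the two-marginal inequality over the edges, we obtain
$$\mathrm{OT}_\varepsilon\ge F((\gamma_v^\varepsilon)_v)-\frac{d\varepsilon}2\sum_e\log\frac{\pi\varepsilon}{w_e}+\frac\varepsilon2\sum_v(\deg v-2)\mathrm H(\gamma^\varepsilon_v).$$
The entropies converge by Theorem 2. Comparison with the expansion gives $F((\gamma_v^\varepsilon)_v)\le\mathrm{WP}+o(\varepsilon)$. The bound $F\ge\mathrm{WP}$ holds by definition. This proves Theorem 5, and Corollary 6 is the case of a star. ∎
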